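# The Noise Floor of Trace-Power Log-Determinants: Sharp Rates, Hard Spectra, and Complex Interpolation Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sao recently proposed estimating $\log\det A$ from the trace powers $p_k=\operatorname{tr}(A^k)$, $k\le m$, and showed that the resulting estimators amplify independent relative noise exponentially in $m$. We determine how much of this loss is unavoidable.

For condition number $\kappa\ge2$, small noise level $\eta$, and any number of traces, we find the minimax error up to absolute constants, in every dimension $n\ge C\log^4(1/\eta)$. The rate is given by two explicit elliptic integrals. With all traces available and $\kappa$ fixed, the error per eigenvalue has order
$$\frac{\eta^{\gamma}}{\log(1/\eta)},\qquad \gamma=\frac4\pi\arctan\frac1{\sqrt\kappa}.$$
The lower bound comes from two matrices whose traces of all orders agree to relative accuracy $\eta$ and whose normalized log-determinants differ by this amount.

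To reach this floor, order $\log^{3/2}(1/\eta)$ traces are necessary and sufficient. Every method limited to $O(\log(1/\eta))$ traces loses a power of $\eta$. An optimal estimator interpolates the logarithm at nodes on the spectral interval and on an arc of the complex unit circle.

## 1 Introduction

Log-determinants of symmetric positive definite matrices appear in Gaussian likelihoods and are usually approximated through matrix–vector products [1, 2]. Sao [3] considers a model in which only trace powers are known. In its noisy version [3, §8], the data are
$$\hat p_k=p_k(1+\varepsilon_k),\qquad k=1,\dots,m, \tag{1}$$
with independent centered errors of variance $\eta^2$.

Sao's estimator $k_{0:m}$ multiplies this noise by a factor of order $2^m/m^{5/4}$, and the precise balance of bias against noise is left open in [3, §10]. We study that balance when the estimator itself may be chosen freely.

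***How accurately can any method recover $\log\det A$ from noisy trace powers, and how many traces does it need?***

### 1.1 The Precision Gap

Scale the spectrum to lie in $I=[1/\kappa,1]$. A polynomial $Q$ that approximates the logarithm on $I$ gives the estimate $\operatorname{tr}Q(A)$. Its bias depends on the values of $Q$ on $I$. Its variance depends on the monomial coefficients of $Q$, and hence on its values on the unit circle.

A Chebyshev approximant is accurate on $I$ and exponentially large near $-1$. It must therefore be truncated at degree $O(\log(1/\eta))$. This suggests that higher traces are useless, but we show that they improve the exponent of the error.

### 1.2 Our Approach: A Potential on a Segment and an Arc

We compute the largest subharmonic function that is at most $0$ on $I$, at most $\log(1/\eta)$ on the unit circle, and at most $m\log|z|+O(1)$ at infinity. Its Riesz measure lies on $I$ and on an arc centered at $-1$.

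This function yields both bounds. Discretizing its Riesz measure gives the nodes of the estimator. The jump across $I$ of an associated analytic function gives the hard spectra.

### 1.3 Contributions

Write $L=\log(1/\eta)$.

1. **What is the best possible error?** Per eigenvalue it is $e^{-\Phi}\log(1+\sqrt\kappa/\min(m,L))$, up to absolute constants, with $\Phi$ explicit (Theorem 3.2).
2. **Which estimator attains it?** A linear one, obtained by interpolation on a segment and an arc (Theorem 4.2).
3. **Which matrices prevent improvement?** A diagonal pair, which exists in every dimension $n\ge CL^4$ (Theorem 5.1).
4. **How many traces are useful?** Order $L^{3/2}$ for fixed $\kappa$ (Corollary 6.1).
5. **Do certificates or adaptive measurements change the exponent?** They do not (Corollary 6.2).

**Scope.** The upper bound assumes a known interval containing the spectrum. The lower bound also applies when only $\kappa$ is known. Reusing one set of Hutchinson probes for all powers produces strongly correlated errors, and our lower bound does not cover methods that exploit this correlation.

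**Organization.** Section 2 covers earlier work. Section 3 states the rate and constructs the potential. Sections 4 and 5 prove the upper and lower bounds, and Section 6 draws the consequences. Three technical proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Problem Setup and Notation

Fix $\kappa\ge2$ and put
$$a=1/\kappa,\qquad I=[a,1],\qquad L=\log(1/\eta),\qquad M=\min(m,L).$$
We allow $m=\infty$. The target is $\Lambda(A)=n^{-1}\log\det A$. For independent $\varepsilon_k\sim N(0,\eta^2)$ in (1), define
$$R_m=\inf_{\hat\Lambda}\ \sup_A\ \bigl(\mathbb E\,|\hat\Lambda-\Lambda(A)|^2\bigr)^{1/2}.$$
The infimum is over all estimators. The supremum is over symmetric $n\times n$ matrices with spectrum in $I$.

The unit disk and circle are $\mathbb D$ and $\mathbb T$. For $Q=\sum c_kz^k$, we write $\|Q\|_2^2=\sum|c_k|^2$, which is the mean of $|Q|^2$ on $\mathbb T$. The total variation of a measure is $\|\nu\|$.

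All constants $c,C>0$, including those in $\lesssim$ and $\asymp$, are absolute unless $\kappa$ is declared fixed. We assume $0<\eta\le\eta_0$ for a sufficiently small absolute $\eta_0$. Standard facts of potential theory can be found in [4].

### 2.2 Exact Moments

Bai and Golub [5] bound determinants using low moments and a spectral enclosure. Sao [3] gives higher-order certificates and shows that finitely many traces are insufficient when $\kappa$ is unbounded.

For bounded $\kappa$ and exact traces, the relevant quantity is the best polynomial approximation of the logarithm. This is a classical subject; see [1] for its use with determinants and [6] for the range $\kappa\asymp m^2$. Polynomial inapproximability also gives lower bounds in the matrix–vector model [7]. These results place no restriction on the coefficients.

### 2.3 Inexact Moments

Kong and Valiant [8] recover a spectrum to Wasserstein distance $\epsilon$ from moments of accuracy $2^{-O(1/\epsilon)}$. The closest lower bound to ours is due to Jin, Musco, Sidford and Singh [9]. They construct spectra in $[-1,1]$ at Wasserstein distance at least $\epsilon$ whose moments all agree to relative accuracy $16\cdot2^{-1/(4\epsilon)}$.

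These two results determine the required number of digits up to a constant factor. For the log-determinant, that factor sets the exponent of the error, so it has to be found exactly. We borrow two devices from [9]: placing half of the eigenvalues at $1$, and contracting the others to damp high moments.

### 2.4 Analytic Continuation and Duality

Power laws are typical of analytic continuation from inexact data [10, 11, 12]. Our $\gamma$ fits this principle, since it is the classical harmonic measure of $\mathbb T$ at $0$ in $\mathbb D\setminus I$.

The near-optimality of linear estimators for linear functionals, and their duality with two-point lower bounds, are known from Donoho [13]. Polyanskiy, Suresh and Wu [14] evaluate such a dual pair by complex analysis for population recovery. We follow the same general strategy.

### 2.5 Open Questions

To our knowledge, this literature gives neither the sharp noise floor for model (1) nor the joint dependence of the error on $m$, $\eta$ and $\kappa$. The second problem requires imposing the degree bound and the coefficient bound together. We do this next.

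## 3 Segment-and-Arc Framework

### 3.1 The Rate

Put $b=(\kappa+1)/(\kappa-1)\in(1,3]$. For $\tau\ge0$, let
$$\alpha=\sqrt{1+\tau^2},\qquad\beta=\sqrt{b^2+\tau^2},\qquad\zeta=\sqrt{u^2+\tau^2},$$
$$\psi_\tau(u)=\frac{\sqrt{\alpha+\beta}}{\alpha(\alpha+\zeta)\sqrt{\beta-\zeta}},\qquad \ell(\tau)=\int_0^b\psi_\tau(u)\,du .$$
Lemma 3.4 shows that $\ell$ decreases continuously to $0$.

**Definition 3.1 (Information exponent).** For finite $m$, take the least $\tau\ge0$ with $m\ell(\tau)\le L$, and set
$$\Phi_m=m\int_1^b\psi_\tau(u)\,du .$$
Set $\Phi_\infty=\gamma L$, where $\gamma=\frac4\pi\arctan\kappa^{-1/2}$.

**Theorem 3.2 (Minimax error).** *There are absolute constants $\eta_0,C>0$ such that, for all $\kappa\ge2$, $0<\eta\le\eta_0$, $1\le m\le\infty$ and $n\ge CL^4$,*
$$\boxed{R_m\asymp E_m:=e^{-\Phi_m}\log\Bigl(1+\frac{\sqrt\kappa}{\min(m,L)}\Bigr).}$$
*The upper bound holds for every $n$, and for all uncorrelated centered errors of variance at most $\eta^2$.*

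### 3.2 The Potential

Let $m$ be finite. The map $u=(1+z)/(1-z)$ sends $\mathbb T$ to the imaginary axis and $I$ to $[b,\infty]$. It sends $z=-1,0,\infty$ to $u=0,1,-1$.

For $\tau>0$, let $\Gamma_\tau\subset\mathbb T$ be the preimage of $i[-\tau,\tau]$. Let $\Gamma_0=\emptyset$. Take the branch of $\zeta$ with cut $i[-\tau,\tau]$ and $\zeta\sim u$ at infinity, and the principal branch of $\sqrt{\beta-\zeta}$. Define
$$V_\tau(z)=m\operatorname{Re}\int_{u(z)}^b\psi_\tau(u)\,du .$$

**Proposition 3.3 (Extremal potential).**

(a) *$V_\tau$ is continuous and subharmonic on $\mathbb C$, harmonic off $I\cup\Gamma_\tau$, and equal to $m\log|z|+O(1)$ at infinity. It vanishes on $I$ and is positive elsewhere.*

(b) *$V_\tau\le m\ell(\tau)$ on $\mathbb T$, with equality on $\Gamma_\tau$. The function $V_\tau(-t)$ increases for $t\ge0$.*

(c) *Its Riesz measure is $\mu_1+\mu_2$, of total mass $m$, with $\mu_1$ on $I$ and $\mu_2$ on $\Gamma_\tau$. They satisfy*
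$$\mu_1[a,x]=\frac m\pi\int_b^{u(x)}|\psi_\tau|\,du,\qquad \frac{d\mu_2}{d\theta}(-e^{i\theta})\asymp\frac m\alpha\sqrt{\tau^2-\tan^2(\theta/2)}. \tag{2}$$

(d) *Let $v$ be subharmonic on $\mathbb C$, with $v\le0$ on $I$, $v\le m\ell(\tau)$ on $\Gamma_\tau$, and $v\le m\log|z|+O(1)$ at infinity. Then $v\le V_\tau$.*

*Proof.* **Step 1: Boundary values.** Off the two cuts, the only singularity of $\psi_\tau$ is a simple pole at $u=-1$ with residue $1$. This gives the growth at $z=\infty$. Since $\psi_\tau(\bar u)=\overline{\psi_\tau(u)}$, the periods around $-1$ and $i[-\tau,\tau]$ are imaginary. Thus $V_\tau$ is single-valued.

On both sides of $[b,\infty)$ the integrand is imaginary, and it is $O(|u|^{-3/2})$ at infinity. So $V_\tau$ extends continuously by $0$ to $I$.

On both sides of $i[-\tau,\tau]$ the integrand is real and $du$ is imaginary. So $V_\tau$ is constant on each side. The two constants agree at the tips and equal $m\ell(\tau)$. Positivity off $I$ follows from the minimum principle.

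**Step 2: Monotonicity.** For $u=iy$ with $y>\tau$, put $s=\sqrt{y^2-\tau^2}$. Then
$$\arg\psi_\tau=-\arctan(s/\alpha)+\tfrac12\arctan(s/\beta)\in(-\pi/2,0).$$
Hence $dV_\tau/dy=m\operatorname{Im}\psi_\tau<0$, and the case $y<-\tau$ is symmetric. Also $\psi_\tau>0$ on $(-1,0)\cup(0,b)$. This proves (b).

**Step 3: The measure.** The Riesz density on a cut is the jump of the normal derivative divided by $2\pi$. This gives $\mu_1$.

On $\Gamma_\tau$, put $y=\tan(\theta/2)$ and $\xi=\sqrt{\tau^2-y^2}$. The two boundary values of $\zeta$ are $\pm\xi$, and $dy/d\theta=(\alpha^2-\xi^2)/2$. Therefore
$$\frac{d\mu_2}{d\theta}=\frac{m\sqrt{\alpha+\beta}}{4\pi\alpha}\left[\frac{\alpha+\xi}{\sqrt{\beta+\xi}}-\frac{\alpha-\xi}{\sqrt{\beta-\xi}}\right].$$
We have $0\le\xi<\alpha\le\beta\le3\alpha$. The ratio of the second term in brackets to the first lies between $r$ and $\sqrt r$, where $r=(\alpha-\xi)/(\alpha+\xi)$. So the density is comparable to $m\xi/\alpha$.

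Both densities are nonnegative, and the endpoints are removable by continuity. This proves (a) and (c).

**Step 4: Extremality.** The function $v-V_\tau$ is subharmonic off $I\cup\Gamma_\tau$, bounded above, and nonpositive on $I\cup\Gamma_\tau$. The maximum principle gives (d). ∎

### 3.3 Size Estimates

Let $w(z)=\sqrt{(a-z)/(1-z)}$, with $\operatorname{Re}w>0$ off $I$.

**Lemma 3.4 (Size of the potential).** *Put $S=m\ell(\tau)$. Then $S\asymp m/\alpha$, and:*

1. *$dV_\tau/dw\asymp S$ for $z\in(-1,a)$;*
2. *$\mu_1[a,x]\lesssim S|w(x)|$ for $x\in[a,1)$;*
3. *$S\lesssim\|\mu_1\|\lesssim m/\sqrt\alpha$.*

*Both $\ell$ and $\|\mu_1\|$ are continuous in $\tau$, and $\ell$ decreases strictly to $0$.*

*Proof.* For $u\ge0$,
$$|\psi_\tau(u)|=\frac{W(u)}{\alpha\sqrt{|b^2-u^2|}},\qquad W(u)=\frac{\sqrt{(\alpha+\beta)(\beta+\zeta)}}{\alpha+\zeta}\asymp\sqrt{\frac{\alpha}{\alpha+\zeta}}. \tag{3}$$
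Thus $W\asymp1$ on $[0,4]$, and $W\lesssim\min(1,\sqrt{\alpha/u})$ for all $u>0$. The estimates follow by integration, using $b-u=2w^2/(1-a)$. Continuity follows by dominated convergence.

If $\ell(\tau)=\ell(\tau')$, Proposition 3.3(b,d) gives $V_\tau=V_{\tau'}$, and then (2) gives $\tau=\tau'$. A positive continuous injective function that tends to $0$ is strictly decreasing. ∎

From now on, $V=V^{(m)}$ is the potential for the parameter $\tau$ of Definition 3.1, and $\Phi=\Phi_m=V(0)$. Here $S=\min(L,m\ell(0))\asymp M$. Lemma 3.4 gives
$$\Phi\asymp M\sqrt a,\qquad V(-t)-\Phi\asymp M\bigl(w(-t)-\sqrt a\bigr)\quad(0\le t\le1). \tag{4}$$
Since $a\le1/2$, we have $w(-1/2)\ge\sqrt a+0.1$. Taking $t=1$ in (4) now gives $\Phi\le(1-c)L$. Consequently
$$\eta\lesssim L\eta^{c}E_m, \tag{5}$$
so terms of size $O(\eta)$ are negligible compared with $E_m$.

For $m\ge2$, Proposition 3.3(b,d) also gives
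$$(1-1/m)V^{(m)}\le V^{(m-1)}\le V^{(m)}. \tag{6}$$

**Proposition 3.5 (Few and many traces).** *If $m\operatorname{arcosh}\frac{3\kappa+1}{\kappa-1}\le L$, then $\Phi_m=m\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. If $m\ge CL$, then*
$$\boxed{\Phi_m=\gamma L-\frac{\sqrt\kappa}{\pi^3(\kappa-1)}\,\frac{L^3}{m^2}\Bigl(1+O(L^2/m^2)\Bigr).}$$

The proof is in Appendix A.1. Together with (6), it shows that $E_m$ decreases to $E_\infty$.

### 3.4 Integer Masses

Both constructions need $\mu_1$ and $\mu_2$ to have integer mass. We arrange this by moving $\tau$. The monotonicity used below is familiar from families of equilibrium measures [15].

**Lemma 3.6 (Rounding).** *There is an absolute integer $M_0\ge20$ with the following property. If $M\ge M_0$, there are parameters $\tau^-\le\tau\le\tau^+$ for which $\|\mu_2\|$ is an even integer and*
$$|V_{\tau^\pm}-V|\le C\quad\text{on }[-1/2,0].$$
*Moreover, $m\ell(\tau^-)\lesssim M$.*

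*Proof.* Let $s<s'$, $D=V_s-V_{s'}$ and $\Delta=m\ell(s)-m\ell(s')$. Applying Proposition 3.3(d) to $V_s-\Delta$ gives $D\le\Delta$, with equality on $\Gamma_s$.

The function $D$ is superharmonic off $I\cup\Gamma_s$. It also satisfies the super-mean inequality on $\Gamma_s$, where it attains its maximum. It is bounded and vanishes on $I$. Hence it is the Green potential in $\hat{\mathbb C}\setminus I$ of the positive measure $\mu_{2,s'}-\mu_{2,s}$.

The Green function of this domain is at most that of $\hat{\mathbb C}\setminus[1/2,1]$, which is bounded on $[-1/2,0]\times\mathbb T$. Thus
$$0\le D\le C\bigl(\|\mu_{2,s'}\|-\|\mu_{2,s}\|\bigr)\quad\text{on }[-1/2,0].$$

By Lemma 3.4, $\|\mu_{2,s}\|$ is continuous in $s$, vanishes at $s=0$, and tends to $m$. At $s=\tau$ it is less than $m-2$ if $M_0$ is large. We can therefore round it down and up to the nearest even integers. Finally, $m\ell(\tau^-)\asymp V_{\tau^-}(-1/2)\lesssim M$. ∎

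For either rounded parameter, define
$$H_j(z)=\exp\int\log(z-t)\,d\mu_j(t),\qquad H=h_0H_1H_2 .$$
Each $H_j$ is single-valued, analytic and nonzero off the support of $\mu_j$, with $H_j\sim z^{\|\mu_j\|}$ at infinity. Choose the real constant $h_0$ so that $|H|=e^{V_{\tau^\pm}}$ and $H(0)>0$. Then
$$H(x\pm i0)=e^{\mp i\pi\mu_1[a,x]},\qquad x\in I. \tag{7}$$

## 4 The Segment-and-Arc Estimator

If $m\le M_0$, then $E_m\asymp\log\kappa$, and a constant estimator attains the rate. The case $m=\infty$ follows from finite $m$, because $E_m\to E_\infty$. So let $M_0<m<\infty$.

**Algorithm 1 (Segment-and-arc interpolation).**

1. Apply Definition 3.1 and Lemma 3.6 with $m-1$ in place of $m$. Use the parameter $\tau^+$.
2. Place real nodes $x_j$ where $\mu_1[a,x_j]=j-\frac12$.
3. Cut $\Gamma_{\tau^+}$ into consecutive arcs of $\mu_2$-mass one. Place a node $z_j\in\mathbb T$ at the $\mu_2$-mean angle of each arc.
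4. Add a double node at $1$. Let $Q=\sum_{k=0}^mc_kz^k$ be the Hermite interpolant of the principal logarithm at these $m+1$ nodes.
5. Return $\hat\Lambda=c_0+n^{-1}\sum_{k=1}^m c_k\hat p_k$.

The nodes are symmetric under conjugation. None equals $-1$, because $\|\mu_2\|$ is even. Thus $Q$ is real.

Let $V^+$ be the potential from step 1. By (6) and Lemma 3.6,
$$V^+\le L\ \text{ on }\mathbb T,\qquad V^+\ge V-C\ \text{ on }[-1/2,0]. \tag{8}$$

### 4.1 The Node Polynomial

Put $P_1=\prod(z-x_j)$, $P_2=\prod(z-z_j)$ and $P=h_0(1-z)^2P_1P_2$.

**Lemma 4.1 (Node polynomial).** *We have $|P|\lesssim1$ on $I$ and $|P|\lesssim1/\eta$ on $\mathbb T$. For all $t\ge0$,*
$$|P(-t)|\asymp(1+t)^2e^{V^+(-t)} .$$

*Proof.* **Step 1: The arc.** Appendix A.2 shows that
$$|P_2|\lesssim|H_2|\ \text{ on }\overline{\mathbb D},\qquad |P_2|\asymp|H_2|\ \text{ on }(-\infty,0]. \tag{9}$$

**Step 2: Away from the segment.** Let $h=P_1/H_1$ and $q(x)=\#\{j:x_j\le x\}-\mu_1[a,x]$. Then $|q|\le1/2$, and integration by parts gives
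$$\log h(z)=\int_I\frac{q(x)}{z-x}\,dx .$$
As $x$ traverses $I$, $\arg(z-x)$ has variation at most $\pi$, and $|z-x|$ has at most one turning point. Hence
$$|\operatorname{Im}\log h|\le\frac\pi2,\qquad \bigl|\log|h(z)|\bigr|\le\log\frac{\max_I|z-x|}{\min_I|z-x|}.$$
In particular, $|h(z)|\le4/|1-z|$ on $\mathbb T$, and $|h(-t)|\asymp1$ for $t\ge1/2$. With (8) and (9), this proves the claims on $\mathbb T$ and for $t\ge1/2$.

**Step 3: Near the segment.** By (7), $f=H+1/H$ extends analytically to $\mathbb D$ and equals $2\cos(\pi\mu_1[a,x])$ on $[a,1)$. Since $|H|>1$ off $I$, its zeros are exactly the $x_j$, and they are simple. Thus
$$\chi=\frac{h_0P_1H_2}{f}=\frac{h}{1+H^{-2}}$$
is analytic and nonzero in $\mathbb D$, with $\chi(0)>0$.

The second expression gives $|\operatorname{Im}\log\chi|\le\pi$ on $\mathbb D\setminus I$, and hence on $\mathbb D$. So $\sqrt\chi$ has nonnegative real part. The Schwarz lemma then yields
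$$\left(\frac{1-|z|}{1+|z|}\right)^2\le\left|\frac{\chi(z)}{\chi(0)}\right|\le\left(\frac{1+|z|}{1-|z|}\right)^2 .$$

Step 2 gives $\chi(-1/2)\asymp1$. Therefore $\chi\asymp1$ and $h\asymp1$ on $[-1/2,0]$, which settles the range $t\le1/2$. On $[a,1)$, (9) gives $|P(x)|\lesssim(1-x)^2|f(x)\chi(x)|\lesssim1$. ∎

### 4.2 Bias and Variance

**Theorem 4.2 (Upper bound).** *The polynomial of Algorithm 1 satisfies*
$$\boxed{\max_I|Q-\log|+\eta\|Q\|_2\lesssim E_m .}$$
*Consequently $\hat\Lambda$ has root mean squared error $O(E_m)$.*

*Proof.* For $z\notin(-\infty,0]$, we claim that
$$Q(z)=\log z+P(z)\int_0^\infty\frac{dt}{(z+t)P(-t)}. \tag{10}$$
Indeed, the right side equals
$$\int_0^\infty\left[\frac1{1+t}+\frac{P(z)-P(-t)}{(z+t)P(-t)}\right]dt,$$
so it is a polynomial of degree at most $m$. It agrees with the logarithm at the zeros of $P$, counted with multiplicity.

Put
$$J=\int_0^{1/2}\frac{e^{-V^+(-t)}}{a+t}\,dt .$$
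On this range, $dt/(a+t)\asymp dw/w$. By (4) and (8),
$$J\lesssim e^{-\Phi}\int_{\sqrt a}^\infty e^{-cM(w-\sqrt a)}\,\frac{dw}w\lesssim e^{-\Phi}\log\Bigl(1+\frac1{M\sqrt a}\Bigr)=E_m .$$
Monotonicity of $V^+(-t)$ gives $e^{-V^+(-t)}\le2J$ for $t\ge1/2$. Lemma 4.1 and (10) therefore give $\max_I|Q-\log|\lesssim J$.

The root mean square of $1/(z+t)$ on $\mathbb T$ is $|1-t^2|^{-1/2}$. Minkowski's inequality in (10) gives
$$\eta\|Q\|_2\le\pi\eta+C\int_0^\infty\frac{e^{-V^+(-t)}\,dt}{(1+t)^2\sqrt{|1-t^2|}}\lesssim\eta+J\lesssim E_m,$$
where the last step uses (5).

The bias of $\hat\Lambda$ is at most $\max_I|Q-\log|$. Its standard deviation is at most $\eta\|Q\|_2$, since $p_k\le n$. ∎

## 5 Why No Estimator Can Do Better

We now construct two matrices that the data cannot reliably distinguish.

**Theorem 5.1 (Hard pair).** *Under the hypotheses of Theorem 3.2, there are diagonal $n\times n$ matrices $A,B$ with spectra in $I$ such that*
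$$\boxed{\sum_{k=1}^m\Bigl(\frac{p_k(A)}{p_k(B)}-1\Bigr)^2\le\eta^2,\qquad \Lambda(A)-\Lambda(B)\gtrsim E_m .}$$

### 5.1 A Signed Measure with Small Moments

Let $I'=[a,\,1-(1-a)/L]$.

**Lemma 5.2 (Signed measure).** *For $M_0\le m<\infty$, there is a real signed measure $\nu$ on $I'$ with $\nu(I')=0$, $\|\nu\|\le1$, and*
$$\sum_{k=1}^m\Bigl(\int x^k\,d\nu\Bigr)^2\le\frac{\eta^2}2,\qquad\int\log x\,d\nu\gtrsim E_m .$$

*Proof.* Use the parameter $\tau^-$ of Lemma 3.6, with its potential $V^-$, arc $\Gamma$ and function $H$. If $\Gamma\ne\emptyset$, then $V^-\ge L$ on $\Gamma\cup(-\infty,-1]$.

Put $s=\sqrt a$ and $\delta=\max(s,1/M)$, and define
$$g(w)=\frac{\delta^2}{(w+s)(w+\delta)^2},\qquad F(z)=-\frac{g(w(z))\,w'(z)}{H(z)} .$$
Since $w'=-(1-a)w^3/(2(a-z)^2)$ and $|g(w)|\le|w|^{-3}$, we have
$$|F(z)|\le\frac{e^{-V^-(z)}}{2|a-z|^2}. \tag{11}$$
At $a$, the function $F$ has only an inverse square root singularity. It is positive on $(-1,a)$, and on all of $(-\infty,a)$ when $\Gamma=\emptyset$.

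Let $d\nu_0=-\pi^{-1}\operatorname{Im}F(x+i0)\,dx$ on $I$. For $\varphi$ analytic near $I$,
$$\int\varphi\,d\nu_0=\frac1{2\pi i}\oint\varphi F\,dz, \tag{12}$$
where the contour closely surrounds $I$.

**Step 1: Total variation.** On the upper side of $I$, write $w=-iv$ with $v>0$. By (7),
$$\|\nu_0\|=\frac1\pi\int_0^\infty\Bigl|\operatorname{Re}\frac{Y(v)}{s-iv}\Bigr|\,dv,\qquad Y(v)=\frac{\delta^2e^{i\pi\mu_1[a,x]}}{(\delta-iv)^2}.$$
Note that $\int_0^\infty|Y|\,dv=\pi\delta/2$. If $\delta=s$, this gives $\|\nu_0\|\le1/2$.

If $\delta=1/M$, Lemmas 3.4 and 3.6 give $\mu_1[a,x]\lesssim v/\delta$. Hence $|\operatorname{Im}Y|\lesssim|Y|v/\delta$, and the integrand is at most $s/(s^2+v^2)+C|Y|/\delta$. In both cases $\|\nu_0\|\lesssim1$.

**Step 2: Moments.** Let $\varphi$ be a polynomial of degree at most $m$. By (11), $\varphi F=O(z^{-2})$ at infinity. The contour in (12) can therefore be moved onto the two sides of $\Gamma$, where $|F|\le2\eta$. This gives
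$$\Bigl|\int\varphi\,d\nu_0\Bigr|\lesssim\eta\|\varphi\|_2. \tag{13}$$

**Step 3: The logarithm.** Put $t_0=a/(L-1)$ and take $\varphi=\log(z+t_0)$, which is bounded on $\mathbb T$. Moving the contour now also picks up the branch cut:
$$\int\log(x+t_0)\,d\nu_0=\int_{t_0}^\infty F(-t)\,dt+O(\eta)\ge\int_{t_0}^{1/2}F(-t)\,dt-C\eta .$$
The inequality uses the positivity of $F$, together with (11) for $t>1$ when $\Gamma\neq\emptyset$.

Let $w_0=w(-t_0)$, so that $s\le w_0\le s(1+1/L)$. Since $M\ge20$, the interval $[w_0,w_0+1/M]$ lies below $w(-1/2)$. On this interval $s\le w\le3\delta$, so $g(w)\asymp1/w$. Also $V^-\le\Phi+C$ there, by (4) and Lemma 3.6. Thus
$$\int_{t_0}^{1/2}F(-t)\,dt\gtrsim e^{-\Phi}\int_{w_0}^{w_0+1/M}\frac{dw}w\gtrsim E_m .$$

**Step 4: Normalization.** Push $\nu_0$ forward by $T(x)=(1-1/L)(x+t_0)$, which maps $I$ onto $I'$. Since $T(\mathbb D)\subset\mathbb D$ and $|T(0)|\le1/2$, Littlewood's subordination inequality gives $\|\varphi\circ T\|_2\le\sqrt3\,\|\varphi\|_2$. So (13) persists.

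The total mass is $O(\eta)$ by (13). Cancel it with an atom at $1/2$. This preserves (13), because $|\varphi(1/2)|\le2\|\varphi\|_2$.

The integral of $\log x$ is now $\int\log(x+t_0)\,d\nu_0+O(\eta)$, which is $\gtrsim E_m$ by (5). Multiplying the measure by a small absolute constant completes the proof. ∎

### 5.2 From Measures to Matrices

Eigenvalues carry equal weights, so we need an equal-weight quadrature rule. Let $\omega$ be the arcsine probability measure on $I'$.

**Lemma 5.3 (Equal weights).** *Let $\sigma\ge\omega/2$ be a probability measure on $I'$, and let $d\ge1$ and $N>8d^2$ be integers. There are points $y_1,\dots,y_N\in I'$ whose empirical measure has the same first $d$ moments as $\sigma$, and*
$$\Bigl|\frac1N\sum_j\log y_j-\int\log x\,d\sigma\Bigr|\le1+\frac{\log\kappa}{2N}.$$

The proof is in Appendix A.3.

*Proof of Theorem 5.1.* We may assume $m\ge M_0$, since $E_m\asymp E_{M_0}$ for smaller $m$. Let $K\ge3$ be an absolute constant chosen below. Put $d=\lceil KL^2\rceil$ and $N=\lfloor n/2\rfloor$. The hypothesis on $n$ ensures that $N>8d^2$.

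Apply Lemma 5.2 with $\min(m,d)$ traces, and recall that $E_{\min(m,d)}\ge E_m$. Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition. Apply Lemma 5.3 to the two probability measures
$$\sigma_\pm=\nu^\pm+(1-\|\nu\|/2)\,\omega .$$
Append $n-N$ ones to each list of points to obtain the spectra of $A$ and $B$.

**Traces.** We have $p_k(B)\ge N$. Hence $|p_k(A)/p_k(B)-1|$ is at most $|\int x^kd\nu|$ for $k\le d$, and at most $e^{-k/(2L)}$ for $k>d$. The squares for $k>d$ sum to at most $L\eta^K\le\eta^2/2$. This proves the first inequality.

**Determinants.** Let
$$\Delta=\frac{\log\det A-\log\det B}{N}-\int\log x\,d\nu .$$
It suffices to show that $|\Delta|\le\frac12\int\log x\,d\nu$.

Suppose first that $\kappa>K^2L^2$. By (4), $\Phi\lesssim1$. So $E_m\gtrsim\log(\sqrt\kappa/L)\ge\log K$, with an implied constant independent of $K$. Lemma 5.3 gives
$$|\Delta|\le3+\frac2N\log(\sqrt\kappa/L),$$
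which is small enough once $K$ is large.

Suppose now that $\kappa\le K^2L^2$. The $k$th Chebyshev coefficient of the logarithm on $I$ has modulus $2\rho^k/k$, where $\rho=(1-\sqrt a)/(1+\sqrt a)\le e^{-2\sqrt a}$. Since $d\sqrt a\ge L$, truncation at degree $d$ has error at most $2\eta^2$. The matching of moments gives $|\Delta|\le8\eta^2$, which is negligible by (5). ∎

### 5.3 The Statistical Lower Bound

*Proof of Theorem 3.2.* Section 4 gives the upper bound. For the lower bound, take the pair of Theorem 5.1 and put $r_k=p_k(A)/p_k(B)$. The Kullback–Leibler divergence between the two laws of the data is
$$\sum_{k\le m}\left[\frac{(r_k-1)^2}{2\eta^2}+\frac{r_k^2-1}2-\log r_k\right]\le\sum_{k\le m}\frac{(r_k-1)^2}{\eta^2}\le1 .$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Every estimator therefore errs by at least $(\Lambda(A)-\Lambda(B))/2$, with probability at least $1/7$, on one of the two matrices. ∎

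## 6 How Many Traces Are Worth Computing?

**Corollary 6.1 (Noise floor and number of traces).** *Fix $\kappa\ge2$, and let $\eta\to0$ with $n\ge CL^4$. Then*
$$\boxed{R_\infty\asymp\frac{\eta^\gamma}{\log(1/\eta)},\qquad R_m=O(R_\infty)\iff m=\Omega\bigl(\log^{3/2}(1/\eta)\bigr).}$$
*If $m=O(L)$, there is a $\gamma'<\gamma$ such that $R_m\ge\eta^{\gamma'}$ for all small $\eta$.*

*Proof.* The formula for $R_\infty$ is the case $m=\infty$ of Theorem 3.2. For $m\ge CL$, that theorem gives $R_m/R_\infty\asymp e^{\gamma L-\Phi_m}$. Proposition 3.5 gives $\gamma L-\Phi_m\asymp L^3/m^2$. The remaining cases follow because $R_m$ is nonincreasing in $m$. ∎

There are thus three regimes for fixed $\kappa$.

1. **Few traces** ($m\le L/\ell(0)$). The arc is empty, and the error has the order of classical polynomial approximation.
2. **Intermediate range** (up to $m\asymp L^{3/2}$). The arc opens at $-1$ and spreads toward $1$. Additional traces still reduce the order of the error.
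3. **Saturation.** Further traces gain at most a constant factor.

The table evaluates the closed-form exponents of $\eta$. The last row is the asymptotic number of digits needed in each trace per digit of $\Lambda$. It grows like $\frac\pi4\sqrt\kappa$.

| $\kappa$ | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Exponent at the end of regime 1 | 0.512 | 0.343 | 0.113 | 0.036 |
| Optimal exponent $\gamma$ | 0.590 | 0.390 | 0.127 | 0.040 |
| $1/\gamma$ | 1.7 | 2.6 | 7.9 | 24.8 |

**Corollary 6.2 (Certificates and adaptive measurements).** *Fix $\kappa\ge2$, and take the worst case over all dimensions.*

(a) *Suppose that all traces are given with arbitrary errors $|\varepsilon_k|\le\eta$. The best worst-case width of a guaranteed interval for $\Lambda$ is $\eta^{\gamma+o(1)}$.*

(b) *Suppose that an algorithm adaptively chooses $N$ exponents $k$, with repetition allowed. Each query returns $p_k(1+Z)$, with a fresh $Z\sim N(0,1)$. The minimax error is $N^{-\gamma/2+o(1)}$.*

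*Proof.* (a) Use Theorem 5.1 with $m=\infty$. The data $p_k(A)$ are consistent with both matrices, so the interval must contain both targets. Conversely, take $m=\lceil L^{3/2}\rceil$ and run Algorithm 1 with noise parameter $\eta\sqrt m$. Its error is at most $\max_I|Q-\log|+\eta\sqrt m\,\|Q\|_2\le\eta^{\gamma+o(1)}$.

(b) Use the same pair with $\eta=(3N)^{-1/2}$. Each query contributes at most $3\eta^2$ to the divergence. By the chain rule the total is at most $1$, and the argument of Section 5.3 applies. Conversely, divide the queries evenly among the first $\lceil\log^{3/2}N\rceil$ traces, average, and apply Algorithm 1. ∎

## 7 Conclusion

Theorem 3.2 determines, up to absolute constants, how far any estimator can improve on those of [3] in the worst case under independent Gaussian relative noise.

- **What can be improved.** Exponential noise amplification in $m$ is avoidable. With nodes on the unit circle, traces remain useful up to order $\log^{3/2}(1/\eta)$.
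- **What cannot be improved.** No estimator beats the exponent $\frac4\pi\arctan\kappa^{-1/2}$, however many traces it receives. At $\kappa=100$, each further digit of the answer asymptotically costs about eight digits in the traces.

### Future Work

- **Constants.** We have not optimized the absolute constants or $\eta_0$, so the theorem does not select the best order at a particular noise level such as 1%.
- **Dimension.** The hypothesis $n\ge CL^4$ comes from Lemma 5.3 and is unlikely to be optimal.
- **Bounded errors.** Corollary 6.2(a) determines the exponent but leaves the logarithmic factor open.

## A Appendix

### A.1 Proof of Proposition 3.5

For $\tau=0$, we have $\psi_0\,du=dz/\sqrt{(a-z)(1-z)}$. Integrating over $[-1,a]$ and $[0,a]$ gives
$$\ell(0)=\operatorname{arcosh}\frac{3\kappa+1}{\kappa-1},\qquad\int_1^b\psi_0\,du=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
This proves the first claim.

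Now let $m\ge CL$, so that $\tau\asymp m/L$ is large. Substitute $u=b\cos\phi$ and put $\phi_0=\arccos(1/b)=\pi\gamma/2$. By (3),
$$L=\frac m\alpha\int_0^{\pi/2}W\,d\phi,\qquad\Phi_m=\frac m\alpha\int_0^{\phi_0}W\,d\phi .$$
Uniformly for $0\le u\le b\le3$,
$$W=1+\frac{2b^2-1-u^2}{8\tau^2}+O(\tau^{-4}).$$
The mean of $u^2$ over $[0,\phi_0]$ exceeds its mean over $[0,\pi/2]$ by $\tan\phi_0/(2\phi_0)$. Hence
$$\frac{\Phi_m}{\gamma L}=1-\frac{\tan\phi_0}{16\phi_0\tau^2}+O(\tau^{-4}),\qquad\frac1\tau=\frac{2L}{\pi m}\bigl(1+O(\tau^{-2})\bigr).$$
Substituting $\tan\phi_0=2\sqrt\kappa/(\kappa-1)$ gives the result. ∎

### A.2 Proof of the Arc Estimate (9)

We use the center-of-mass discretization method described by Totik [16]. There is nothing to prove if the arc is empty. Otherwise, by symmetry, it suffices to treat the half-arc $\{-e^{i\theta}:0\le\theta\le2\arctan\tau^+\}$. It has integer mass and length less than $\pi$.

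**Step 1: Regularity.** By (2), the density is comparable to the square root of a nonnegative concave function. On an interval $J$, a nonnegative concave function is at least its maximum times $\operatorname{dist}(\theta,\partial J)/|J|$. So for subarcs $J'\subset J$,
$$\max_J\frac{d\mu_2}{d\theta}\lesssim\frac{\mu_2(J)}{|J|},\qquad\frac{\mu_2(J')}{\mu_2(J)}\gtrsim\Bigl(\frac{|J'|}{|J|}\Bigr)^{3/2}. \tag{14}$$

**Step 2: One piece.** Let $J_j$ be the pieces of mass one, with lengths $l_j$. For $|z|\le1$, put $d_j=\operatorname{dist}(z,J_j)$ and
$$e_j(z)=\log|z-z_j|-\int_{J_j}\log|z-t|\,d\mu_2(t).$$
The second angular derivative of $\log|z+e^{i\theta}|$ is at most $d_j^{-2}$ in modulus on $J_j$. In the Taylor expansion about the mean angle, the linear term integrates to zero. Hence $|e_j|\le l_j^2/d_j^2$.

If $d_j\le l_j$, the first bound in (14) shows that the integral is $\log l_j+O(1)$. Since $|z-z_j|\le2l_j$, we get $e_j\le C$.

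The same density bound shows that the mean angle of $J_j$ is $\gtrsim l_j$. For $z\in[-1,0]$, this gives $|z-z_j|\ge\frac12|1+z_j|\gtrsim l_j$. So in that case we also have $e_j\ge-C$.

**Step 3: Summation.** Let $J_i$ contain a point $z^*$ of the half-arc nearest to $z$. For $j\ne i$, let $J$ be the union of $J_j$ and the pieces strictly between $J_i$ and $J_j$. Its mass is $|i-j|$, so (14) gives $l_j/|J|\lesssim|i-j|^{-2/3}$.

Every $t\in J_j$ satisfies $|z-t|\ge\frac12|z^*-t|\gtrsim|J|-l_j$. Thus $|e_j|\lesssim|i-j|^{-4/3}$ once $|i-j|$ exceeds an absolute constant.

Summing gives $\sum e_j\le C$ on $\overline{\mathbb D}$ and $|\sum e_j|\le C$ on $[-1,0]$. The identity $e_j(1/\bar z)=e_j(z)$ covers $(-\infty,-1]$. ∎

### A.3 Proof of Lemma 5.3

The argument adapts the topological method for designs of [17, 18].

Let $\mathcal F$ be the space of real polynomials of degree at most $d$ with $\int f\,d\omega=0$, equipped with the $L^2(\omega)$ inner product. Expansion in Chebyshev polynomials gives $\max_{I'}|f|\le\sqrt{2d}\,\|f\|$. On the ball $\|f\|^2\le1/(32d)$, we therefore have $|f|\le1/4$.

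For such $f$, the measure $\sigma_f=\sigma+f\omega$ is a probability measure with $\sigma_f\ge\omega/4$. Let $y_j(f)$ be its quantile at level $(j-\frac12)/N$. These points depend continuously on $f$, because the distribution function is strictly increasing on $I'$.

Their empirical distribution function is within $1/(2N)$ of that of $\sigma_f$. So for every continuous $\varphi$ of total variation $\operatorname{var}\varphi$ on $I'$,
$$\Bigl|\frac1N\sum_j\varphi(y_j(f))-\int\varphi\,d\sigma_f\Bigr|\le\frac{\operatorname{var}\varphi}{2N}. \tag{15}$$

Define a continuous map $G$ from the ball to $\mathcal F$ by
$$\langle G(f),\varphi\rangle=\frac1N\sum_j\varphi(y_j(f))-\int\varphi\,d\sigma,\qquad\varphi\in\mathcal F .$$
On the boundary sphere, $\operatorname{var}f\le d/2$, and (15) gives
$$\langle G(f),f\rangle\ge\frac1{32d}-\frac d{4N}>0 .$$
By Brouwer's theorem, $G$ has a zero in the ball. At this zero the first $d$ moments match.

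Finally, $\int|\log x|\,d\omega\le\log(4/\max I')\le\log8$. Hence $|\int f\log x\,d\omega|\le1$, and (15) with $\varphi=\log$ gives the stated bound. ∎
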